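# A Direct Correctness Proof for Regular Abstractions of Array Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lin (POPL 2024) verify array systems by translating quantified array formulae into formulae over finite words. Their correctness theorem says that the translation of a singly indexed formula defines a regular relation containing the formula's predicate abstraction. We prove the containment by one comparison of two quantifier-free formulae, and regularity by an elementary automaton construction. The proof covers all indexed array formulae, singly indexed or not. It uses two conventions that the original proof uses tacitly, and without which the statement fails: both formulae have the same index domain, and boundary checks admit only positions of the word. The reduction for safety follows as a corollary, as does the reduction for liveness under the original progress assumption.

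## 1 Introduction

Array systems model programs and parameterized protocols whose states contain unboundedly many cells, each with infinitely many possible values. Regular model checking [Bouajjani et al. 2000] handles unboundedly many cells, but requires a finite alphabet. Hong and Lin [2024] connect the two settings by recording, at each array position, the truth values of finitely many predicates $\mathcal P$. A state thus becomes a word together with the values of its index variables. Their procedure translates an array formula $\phi$ into a formula $\phi^{\mathcal P}$ about such abstract states.

The method rests on their Theorem 5.3 (Correctness): if $\phi$ is singly indexed, then the solutions of $\phi^{\mathcal P}$ form a regular relation and include the abstraction of every solution of $\phi$.

The published proof of this inclusion has three stages. A lemma shows that a syntactic translation preserves satisfiability. The lemma is then applied to a weakening of $\phi$, conjoined with a formula describing one abstract state. A last argument passes from the resulting unspecified solution back to that state.

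**Contributions.** We remove the passage through satisfiability. The formulae $\phi$ and $\phi^{\mathcal P}$ have the same quantifier prefix, so it is enough to compare their matrices at a concrete state and its abstraction. This gives Theorem 5.1, for every indexed array formula, under the two conventions above. They are stated precisely as (C1) and (C2) below.

| | Hong and Lin | This paper |
|---|---|---|
| Auxiliary formulae | a weakening of $\phi$ and a description of each abstract state | none |
| Passage to words | a satisfiability lemma | an implication between matrices |
| Return to the given state | a separate argument | unnecessary |
| Regularity | cited from the theory of automatic structures | proved from four kinds of atoms |
| Formulae covered | singly indexed | all indexed array formulae |

*Table 1. The two proofs.*

We use no result of Hong and Lin. The regularity argument is classical, and we include it so that nothing is assumed beyond the basic closure properties of finite automata.

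## 2 An illustrative example

Let $n=|a|$. The formula
$$\phi:=\forall i.\ i<1\ \lor\ i\ge n\ \lor\ a[i]\le a[i+1]$$
says that $a$ is sorted. With the single predicate $a[\mathtt i]>0$, the array $[-4,0,3,7]$ becomes the word $0011$.

The atom $a[i]\le a[i+1]$ implies the clause $\neg(a[i]>0)\lor a[i+1]>0$. The procedure replaces the atom by this clause and reads the clause on the word. Up to equivalence, the result is
$$\forall i.\ i<1\ \lor\ i\ge n\ \lor\ \neg\Delta_1(i,w)\ \lor\ \Delta_1(i+1,w),$$
where $\Delta_1(i,w)$ says that $w$ has a $1$ at position $i$. For words of length $n$, this says $w\in0^*1^*$.

At each $i$ with $1\le i<n$, a sorted array makes one literal of the clause true, and its word records that literal. The general proof repeats this reasoning.

## 3 Preliminaries

**Notation.** We write $\Sigma_m=\{0,1\}^m$, and $[\![\theta]\!]$ for the set of solutions of a formula $\theta$. Positions in words start at $1$.

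**Indexed array logic.** Fix a finite set $\mathcal V$ of index, data and array variables. Some index variables are designated as *parameters*, and each array size $|a|$ is a parameter.

An *index term* is obtained from an index variable or an integer by adding integer constants. A *data term* is obtained in the same way from a data variable, an integer, or an expression $a[t]$ with $t$ an index term. An *index atom* compares two index terms by one of $=,\ne,<,\le,>,\ge$, and a *data atom* compares two data terms. *Array formulae* are built from atoms by Boolean connectives and quantifiers over index variables. Such a formula is *singly indexed* if no data atom contains more than one quantified variable.

A *state* assigns values to $\mathcal V$, with arrays interpreted as total functions.

**Index domain.** We use the following convention.

> **(C1)** Array formulae and their abstractions are interpreted over the same index domain $D$. This is either $\mathbb Z$, or $\mathbb N$ with subtraction truncated at $0$.

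Hong and Lin introduce indices as integers, but take them to be natural numbers when defining the abstraction. Their proof uses the same index values on both sides. We treat both choices of $D$, and discuss the mixed reading in Remark 5.3.

## 4 Regular languages as abstractions

### 4.1 Word Formulae and Regular Relations

An *abstract state* is a pair $(\sigma,w)$, where $\sigma$ assigns values in $D$ to a finite list $X$ of index variables and $w\in\Sigma_m^*$. The atom $\Delta_k(t,w)$ says that $1\le t\le|w|$ and that the $k$th bit of $w[t]$ is $1$. *Word formulae* are built from these atoms and index atoms by Boolean connectives and index quantifiers. They may use $|w|$ in index terms.

A *table* over $X$ is a finite sequence of columns, with one row for each $x\in X$ and one last row.

- Row $x$ lies in $1^*0^*$. When $D=\mathbb Z$, it may also lie in $(-1)^*0^*$.
- The last row lies in $\Sigma_m^*\#^*$.

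The table denotes $(\sigma,w)$, where $\sigma(x)$ is the sum of row $x$ and $w$ is the last row without its $\#$s. Every abstract state has a unique shortest table. Its other tables arise by appending *blank* columns $(0,\dots,0,\#)$.

For a set $R$ of abstract states, let $\mathcal L(R)$ consist of their shortest tables, with $\#$ replaced by $0^m$. We call $R$ *regular* if $\mathcal L(R)$ is a regular language. For $D=\mathbb N$, this is exactly Hong and Lin's zero-padded unary encoding. Tuples containing several words are encoded likewise, with one row per word.

The next proof is the construction of Büchi [1960] and Elgot [1961], specialized to our formulae.

**Lemma 4.1.** *For every word formula $\theta$, one can compute a finite automaton for $\mathcal L([\![\theta]\!])$.*

*Proof.* All comparisons, and the functions $x\mapsto x\pm1$ on $D$, are first-order definable from $<$ and $0$. By naming subterms with quantified variables, we may therefore assume that every atom has one of four forms. A finite automaton can check each of them on a table:

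- $x=0$: row $x$ contains only zeros.
- $x<y$: some column has a smaller entry in row $x$ than in row $y$. This is correct because each entry of a row is a nondecreasing function of the row's sum.
- $x=|w|$: row $x$ has $1$ above every letter of $w$ and $0$ above every $\#$.
- $\Delta_k(x,w)$: row $x$ contains a $1$, and its last $1$ is above a letter whose $k$th bit is $1$.

By induction, we construct an automaton for the tables satisfying each subformula. The set of all tables is regular, so connectives are handled by union, intersection, and complement within this set. For $\exists x$, erase row $x$ from the transition labels. Then make accepting every state from which blank columns lead to acceptance, since a witness may need a longer table. Treat $\forall$ as $\neg\exists\neg$.

Finally, discard the tables that end in a blank column, and rename $\#$ to $0^m$. ∎

### 4.2 Abstraction of Array Formulae

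Fix *indexed predicates* $\mathcal P=\langle P_1,\dots,P_m\rangle$. These are atoms over $\mathcal V$ and an additional index variable $\mathtt i$.

For a state $s$, let $\ell$ be the maximum of $0$ and the values of its parameters. Define $w_s\in\Sigma_m^\ell$ by
$$\Delta_k(p,w_s)\iff s\models P_k[p/\mathtt i]\qquad(1\le p\le \ell,\ 1\le k\le m).\tag{1}$$
Writing $s_{int}$ for the restriction of $s$ to the index variables, put
$$\hat s:=(s_{int},w_s),\qquad \alpha(\phi):=\{\hat s: s\models\phi\}.$$
This is Hong and Lin's abstraction: their condition $s\models\Phi^{\mathcal P}_w$ spells out (1). In their examples, a finite array can have several abstractions because its out-of-range entries are left unspecified. Each choice of those entries is one state here.

## 5 Computation of regular abstractions

### 5.1 The Abstraction Procedure

We recall Hong and Lin's procedure. Write the input as
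$$\phi=Q_1x_1\cdots Q_nx_n.\ \bigvee_j\,(g_j\land h_j),\tag{2}$$
where the $x_i$ are fresh, each $g_j$ is a conjunction of index atoms, and each $h_j$ is a conjunction of data atoms. Every array formula has such a form, since a negated atom is equivalent to an atom.

A *literal* is $P_k[t/\mathtt i]$ or its negation, and a *clause* is a disjunction of literals. For each $j$, the term $t$ ranges over a finite set of index terms in $\mathcal V$ and $x_1,\dots,x_n$. Hong and Lin take these terms from $h_j$ and $\mathcal P$, but the choice will not matter. Let $\mathcal C_j$ be the set of clauses $C$ for which $h_j\Rightarrow C$ is valid.

Literals are translated by
$$\kappa(P_k[t/\mathtt i]):=\bigl(\beta_{k,t}\Rightarrow\Delta_k(t,w)\bigr),\qquad
\kappa(\neg P_k[t/\mathtt i]):=\bigl(\beta_{k,t}\Rightarrow\neg\Delta_k(t,w)\bigr),$$
where $\beta_{k,t}$ is a *boundary check*. Hong and Lin specify these checks by example. We need only the property used in the proof of their Lemma 5.2.

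> **(C2)** Each $\beta_{k,t}$ is a word formula. At every abstract state $\hat s$, and for all values of $x_1,\dots,x_n$, it implies $1\le t\le|w|$.

Their displayed checks contain a conjunct $1\le t\le|a|$. They satisfy (C2) because $|a|$ is a parameter.

The output of the procedure is
$$\phi^{\mathcal P}:=Q_1x_1\cdots Q_nx_n.\ \bigvee_j\Bigl(g_j\land\bigwedge_{C\in\mathcal C_j}\ \bigvee_{L\in C}\kappa(L)\Bigr).\tag{3}$$

### 5.2 Correctness of the Procedure

**Theorem 5.1 (Correctness).** *Assume* (C1) *and* (C2). *For every finite list $\mathcal P$ of indexed predicates and every array formula $\phi$, the relation $[\![\phi^{\mathcal P}]\!]$ is regular and $\alpha(\phi)\subseteq[\![\phi^{\mathcal P}]\!]$.*

*Proof.* Since (3) is a word formula, Lemma 4.1 gives regularity.

Let $s\models\phi$, and fix values $\nu$ for $x_1,\dots,x_n$. Evaluate array formulae at $(s,\nu)$ and word formulae at $(\hat s,\nu)$. Index terms have the same values on both sides.

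If a literal $L$ is true, then so is $\kappa(L)$. This is immediate when the boundary check is false. Otherwise $t$ is a position of $w_s$ by (C2), and (1) gives $\Delta_k(t,w)$ the same truth value as $P_k[t/\mathtt i]$.

Suppose now that $g_j\land h_j$ is true. Each $C\in\mathcal C_j$ follows from $h_j$, so it contains a true literal $L$, and then $\kappa(L)$ is true. Hence the $j$th disjunct of (3) is true.

Thus, for every $\nu$, the matrix of (2) implies the matrix of (3). The two quantifier prefixes are identical and range over the same domain by (C1). The witnesses for $s\models\phi$ therefore also establish $\hat s\models\phi^{\mathcal P}$. ∎

**Remark 5.2.** The proof uses only that each clause in $\mathcal C_j$ follows from $h_j$. It therefore also applies when just some of these clauses are retained.

**Remark 5.3.** Neither convention can simply be omitted.

For (C1), the formula $\exists i.\,i<0$ is true over $\mathbb Z$, while its abstraction is false over $\mathbb N$. For (C2), take $P_1=(a[\mathtt i+1]=0)$ with the check $1\le t+1\le|a|$. A state with $|a|=1$ and $a[1]=0$ satisfies $\exists i.\,i=0\land a[i+1]=0$. Yet the clause $P_1[i/\mathtt i]$ makes the abstraction demand the false atom $\Delta_1(0,w)$.

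One can still read $\phi$ over $\mathbb Z$ and $\phi^{\mathcal P}$ over $\mathbb N$, provided that free index variables are nonnegative and quantifiers are confined to array ranges. Write index terms as $x+c$ or $c$, and move negative constants to the other side of index comparisons. Then only $\nu\in\mathbb N^n$ matter, each $g_j$ has the same truth value in both readings, and a term that passes its boundary check is not truncated. The proof above applies unchanged.

## 6 Verification of temporal array properties

An *array system* is given by array formulae $\phi_I$ over $\mathcal V$ and $\phi_T$ over $\mathcal V\uplus\mathcal V'$. Its paths start in $\phi_I$, follow $\phi_T$, and keep the parameters fixed.

For array formulae $\psi_1,\psi_2$, consider the safety property $\forall\bar\imath.(\psi_1\Rightarrow\mathbf G\psi_2)$ and the liveness property $\forall\bar\imath.(\psi_1\Rightarrow\mathbf F\psi_2)$. Following Hong and Lin, make $\bar\imath$ into fresh parameters and conjoin $\psi_1$ to $\phi_I$. A counterexample is then a maximal path satisfying $\mathbf F\neg\psi_2$ or $\mathbf G\neg\psi_2$, respectively. Their *progress assumption* is that every liveness counterexample is infinite.

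Let $\mathcal P*\mathcal P'$ list the predicates and their primed copies. Let $u\odot v$ stack two words, padding the shorter with zeros. Define
$$I:=[\![\phi_I^{\mathcal P}]\!],\qquad B:=[\![(\neg\psi_2)^{\mathcal P}]\!],\qquad \mathit{Fin}:=[\![\neg(\neg\psi_2)^{\mathcal P}]\!],$$
$$T:=\{((\sigma,u),(\tau,v)) : (\sigma\cup\tau',\,u\odot v)\models\phi_T^{\mathcal P*\mathcal P'}\}.$$
An *abstract path* starts in $I$ and follows $T$.

A *fairness specification* is a formula $\lambda=\forall i.\eta$, where $\eta$ is built by $\land$ and $\lor$ from formulae $\mathbf{GF}\psi$ and $\mathbf{FG}\psi$, with each $\psi$ an array formula. Obtain $\lambda^{\mathcal P}$ by replacing each $\psi$ with $\psi^{\mathcal P}$, treating $i$ as a fresh index variable that is not a parameter.

**Corollary 6.1.** *Assume* (C1) *and* (C2). *The relations $I,T,B,\mathit{Fin}$ and $[\![\psi^{\mathcal P}]\!]$ are regular. Their automata are computable given a decision procedure for quantifier-free array formulae. Moreover:*

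1. *If no abstract path meets $B$, the safety property holds.*
2. *Under the progress assumption, if every infinite abstract path meets $\mathit{Fin}$, the liveness property holds.*
3. *Under the progress assumption, if every infinite abstract path satisfying $\lambda^{\mathcal P}$ meets $\mathit{Fin}$, the liveness property holds on all maximal paths satisfying $\lambda$.*

*Proof.* The decision procedure computes the sets $\mathcal C_j$, and Lemma 4.1 supplies the automata. For $T$, note that its encoding differs from that of $[\![\phi_T^{\mathcal P*\mathcal P'}]\!]$ only in the order of the rows.

Consecutive states $s,t$ of a path have equal parameters, so the word of $s\cup t'$ is $w_s\odot w_t$. By Theorem 5.1, the map $s\mapsto\hat s$ therefore sends paths to abstract paths, and sends states violating $\psi_2$ into $B$. This proves the first claim. It also proves the second, since an infinite liveness counterexample becomes an infinite abstract path avoiding $\mathit{Fin}$.

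For the third claim, assigning a value to $i$ does not change the word of a state. By Theorem 5.1, each $\psi^{\mathcal P}$ is thus true at every time and every value of $i$ at which $\psi$ is true. The operators in $\lambda$ are monotone, so the image of a path satisfying $\lambda$ satisfies $\lambda^{\mathcal P}$. ∎

These are the reductions in Hong and Lin's Theorems 6.2, 6.3 and 6.6. We do not revisit their further encoding of fairness in Büchi-style transition systems, or their monitor construction for monodic properties.

## 7 Related work

The abstraction, the procedure and the correctness statement are due to Hong and Lin [2024], whose proof is the closest to ours. The proof of their Lemma 5.2 already constructs $w_s$ and checks translated literals against it. The statement of that lemma retains only satisfiability, so their theorem must then recover a prescribed solution. Our simplification is to keep that solution throughout and compare the input and output matrices directly. We know of no later proof of their theorem. They refer to Hong's thesis [2022] for the fairness encoding; we have not compared our argument with the text of that thesis.

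Preservation of truth under positive connectives and quantifiers is the easy direction of Lyndon's theorem [1959]. Clarke, Grumberg and Long [1994] use this principle to justify pushing an abstraction down to literals. Kesten and Pnueli [2000] develop the joint abstraction of systems and temporal specifications, and Corollary 6.1 follows that pattern.

Indexed predicates come from Flanagan and Qadeer [2002] and Lahiri and Bryant [2007]. Redondi et al. [2024] replace indexed predicates by relation symbols on the index sort, using a correspondence analogous to (1), without encoding states as words.

Lemma 4.1 is an instance of the translation from logic to automata due to Büchi [1960], Elgot [1961] and Trakhtenbrot [1961]. Hong and Lin invoke its version for automatic structures [Blumensath and Grädel 2004], which also allows quantification over words.

## 8 Concluding remarks

Under (C1) and (C2), the inclusion in the correctness theorem needs only that the chosen clauses are consequences of the data constraints and that the word records their literals. Regularity needs only that the output is a word formula. Single indexing plays no part in either argument. It may still affect how precise the abstraction is, and we make no claim about precision outside the singly indexed fragment.
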